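# Bias of variance estimators for exchangeable relational arrays

Claude

*Autonomous unpublished manuscript*

## Abstract

A relational array holds a measurement for each ordered pair of actors, and standard errors for regressions on such data must allow for dependence between pairs with an actor in common. The main theorem of Marrs, Fosdick and McCormick (2023) states that, for a normal covariate, the dyadic clustering variance estimator is biased downwards by at least twice the absolute bias of their exchangeable estimator. We give a short derivation of both biases, using one application of Isserlis' formula and one inequality for $2\times2$ matrices. The derivation also shows that the theorem needs a correction, because estimating the intercept contributes a term that the original proof discards. We prove the stated inequality for all parameter values when the intercept is known or this term is removed. Otherwise we prove it under an explicit condition, which is necessary as well as sufficient, and we give a counterexample to the unrestricted statement.

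## 1. Introduction

Data such as exports between countries or loans between households are indexed by ordered pairs of actors. The basic regression model for one such array is

$$
y_{ij}=\beta_1+x_{ij}\beta_2+\xi_{ij}\qquad (i,j=1,\ldots,n;\ i\ne j). \tag{1}
$$

Errors with an actor in common are usually correlated, and two kinds of method allow for this when estimating the variance of the slope estimator $\hat\beta_2$.

Methods of the first kind model the errors, typically through sender and receiver effects (Warner et al., 1979; Hoff, 2005). Methods of the second kind insert products of residuals into a sandwich formula. The dyadic clustering estimator $\hat V_{DC}$ uses each product separately (Fafchamps and Gubert, 2007; Aronow et al., 2015). The exchangeable estimator $\hat V_E$ of Marrs et al. (2023) first averages the products that have the same index pattern.

Sandwich estimators are biased because residuals and errors have different covariance matrices. This effect has been studied for independent and clustered errors (Chesher and Jewitt, 1987; Bell and McCaffrey, 2002; Boot et al., 2022) and for general linear covariance structures (Chen, 2026). For model (1) with a normal covariate, Theorem 2 of Marrs et al. (2023) asserts that both biases are $O(n^{-2})$ and that

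$$
n^2\,\mathrm{Bias}(\hat V_{DC})\le-2n^2\,|\mathrm{Bias}(\hat V_E)|+O(n^{-1/2}). \tag{2}
$$

Their argument is the only one we know. It expands the bias into trace terms, tabulates quadratic forms in products of five pattern matrices, and ends with a chain of scalar inequalities. Those inequalities rest on a list of eigenvalues conjectured from numerical evidence.

We replace these steps by a single calculation that treats both estimators together. We keep two ideas of Marrs et al.: viewing the estimators as projections, and applying Isserlis' formula. When $\kappa=0$, the limits in Theorem 2 below and the bound $|\delta|\le v$ are also theirs, in scalar form.

Inequality (2) cannot be proved exactly as published, since it is false for some parameter values when $\beta_1$ is estimated. We prove it for every parameter value at which it is true. The remaining assertions, that both biases are $O(n^{-2})$ and that dyadic clustering is biased downwards, hold without restriction.

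## 2. Variance estimation in relational regression

### 2.1 Exchangeable covariance structure

Index vectors by the $N=n(n-1)$ relations, denoted $\alpha$ or $\gamma$. Let $S_0=I$. Let $S_a,S_b,S_c,S_d$ be the symmetric binary matrices that mark the pairs $(ij,ji)$, $(ij,ik)$, $(ij,kj)$, and $(ij,ki)$ or $(ij,jk)$, respectively, with $i,j,k$ distinct. Then $A=\sum_uS_u$ marks all pairs with an actor in common, and has $4n-6$ ones in each row.

We use the setting of Marrs et al. (2023), except that the errors need only have second moments.

**Condition 1.** For every $n$, the vectors $x$ and $\xi$ in (1) are independent and have mean zero, and $x$ is normal. Their covariance matrices are $\Psi=\sum_u\psi_uS_u$ and $\Omega=\sum_u\phi_uS_u$, respectively, with coefficients that do not depend on $n$ and with $\psi_0>0$.

Rescaling $x$ multiplies both biases by the same positive constant, so we take $\psi_0=1$. Define

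$$
F=\begin{pmatrix}\phi_b&\phi_d\\ \phi_d&\phi_c\end{pmatrix},\qquad
G=\begin{pmatrix}\psi_b&\psi_d\\ \psi_d&\psi_c\end{pmatrix}.
$$

### 2.2 Dyadic clustering and exchangeable estimators

Put $\iota=1$ if the intercept is estimated and $\iota=0$ if it is known. With $J$ the $N\times N$ matrix of ones, let

$$
C=I-\iota J/N,\qquad z=Cx,\qquad q=z^Tz.
$$

Least squares gives $\hat\beta_2-\beta_2=z^T\xi/q$, with residual vector $e=(I-zz^T/q)C\xi$.

Let $P_{DC}$ act on a matrix by setting to zero the entries at which $A$ vanishes. Let $P_E$ do the same, and then replace the entries marked by each $S_u$ by their average. Both maps are orthogonal projections for $\langle L,M\rangle=\mathrm{tr}(L^TM)$. Both fix $\Omega$ and send $J$ to $A$. The estimators $\hat V_{DC}$ and $\hat V_E$ are

$$
\hat V=q^{-2}z^TP(ee^T)z\qquad(P=P_{DC},\,P_E).
$$

The conditional bias is $\mathrm{Bias}(\hat V\mid x)=E(\hat V\mid x)-q^{-2}z^T\Omega z$. Since $\hat\beta_2$ is conditionally unbiased, its expectation is $\mathrm{Bias}(\hat V)=E(\hat V)-\mathrm{var}(\hat\beta_2)$.

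## 3. Bias under exchangeability

### 3.1 Comparison of the two estimators

The leading terms of the biases depend on three numbers:

$$
v=\mathrm{tr}(GF),\qquad
\delta=v\,\mathrm{tr}(G^2)-2\,\mathrm{tr}(G^2F),\qquad
\kappa=\iota(\phi_b+\phi_c+2\phi_d)(\psi_b+\psi_c+2\psi_d).
$$

**Theorem 2.** *Under Condition 1, $|\delta|\le v$ and $\kappa\ge0$, and*

$$
\begin{aligned}
n^2\,\mathrm{Bias}(\hat V_E)&=B_E+O(n^{-1/2}),& B_E&=\delta-\kappa,\\
n^2\,\mathrm{Bias}(\hat V_{DC})&=B_{DC}+O(n^{-1/2}),& B_{DC}&=2\delta-4v-\kappa.
\end{aligned}
\tag{3}
$$

*The conditional biases have the same expansions, with remainders that are $O(n^{-1/2})$ in $L^p$ for every finite $p$. Moreover:*

*(a) $B_{DC}\le-|B_E|-v\le0$.*

*(b) Inequality (2) holds if and only if $\kappa\le4v$.*

The proof is in Section S1. The following consequences are proved in Section S2.

**Corollary 3.** *Under Condition 1, inequality (2) holds in each of these cases:*

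*(i) the intercept is known;*

*(ii) the intercept is estimated and $(\phi_b-\phi_c)(\psi_b-\psi_c)\ge0$;*

*(iii) the intercept is estimated and $T=(e^TAe)(z^TAz)/(Nq)^2$ is added to both estimators.*

Case (ii) includes symmetric covariates, symmetric errors, and proportional $\Omega$ and $\Psi$. Cases (i) and (iii) place no restriction on the parameters. In those two cases the limits are $\delta$ and $2\delta-4v$, which are the values reported by Marrs et al. (2023).

### 3.2 Impact of estimating the intercept

**Proposition 4.** *With an estimated intercept, (2) can fail even if the errors are normal, $\Omega$ and $\Psi$ are positive definite, and $v>0$. It can still fail if the factor 2 is replaced by any constant greater than 1.*

*Proof.* For $0<\epsilon<1/6$, take

$$
\xi_{ij}=U_i+\eta_{ij},\qquad
x_{ij}=\epsilon^{1/2}U_i'+2^{-1/2}U_j''+(1/2-\epsilon)^{1/2}\eta_{ij}',
$$

where all variables on the right are independent standard normals. Then $F=\mathrm{diag}(1,0)$ and $G=\mathrm{diag}(\epsilon,1/2)$. Thus $v=\epsilon$ and $\kappa=1/2+\epsilon>4v$, so (2) fails. For instance, $\epsilon=0.1$ gives $B_E=-0.594$ and $B_{DC}=-0.988$. As $\epsilon\to0$, both limits tend to $-1/2$. ∎

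The term $\kappa$ is lost in Section S6.2 of Marrs et al. (2023), where the sum of the entries of $P_{DC}(xx^T)$ is bounded by the Frobenius norm of that matrix. The Cauchy–Schwarz inequality requires a further factor of order $n^{3/2}$. Indeed, the sum equals $x^TAx$, whose mean is $n^3(\psi_b+\psi_c+2\psi_d)+O(n^2)$.

An exactly solvable case confirms the extra term independently of Theorem 2. Let $\xi_{ij}=U_i$ and $x_{ij}=U_i'$, so that (1) is a simple regression on $n$ independent points, each repeated $n-1$ times. Let $Q=\sum_i(U_i'-\bar U')^2$, and let $\mathrm{RSS}$ be the residual sum of squares for the $n$ points.

The averages of $z_\alpha z_\gamma$ are $Q/n$ in configurations $0,b$ and $-Q/N$ in configurations $a,c,d$. The same holds for $e_\alpha e_\gamma$ with $\mathrm{RSS}$ in place of $Q$. Hence

$$
\hat V_E=\frac{\mathrm{RSS}}{nQ}\left\{1+\frac{3n-5}{(n-1)^3}\right\},\qquad
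\mathrm{var}(\hat\beta_2\mid x)=\frac1Q .
$$

Since $E(\mathrm{RSS}\mid x)=n-2$ and $E(1/Q)=1/(n-3)$, we obtain $n^2\,\mathrm{Bias}(\hat V_E)\to-2$. This agrees with (3), in which $\delta=-1$ and $\kappa=1$. The original formula gives $-1$, because it omits the degree of freedom spent on the intercept.

## 4. Discussion

The factor of two in (2) has a simple origin. Isserlis' formula splits a fourth moment into three pairings. Two of them each reproduce the slope's contribution to the exchangeable bias, and the third gives $-4v$. The intercept contributes equally to the two estimators, so its contribution is not doubled.

The qualitative conclusion of Marrs et al. (2023) is unaffected. By Theorem 2(a), the leading bias of dyadic clustering is never positive, and it is strictly larger in magnitude than that of the exchangeable estimator whenever $v>0$.

## Supplementary material

The supplement after the references proves Theorem 2 and Corollary 3. It uses no result of Marrs et al. (2023).

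---

# Supplementary material

## S1. Proof of Theorem 2: bias of the two estimators

### S1.1 Notation and outline of proof

We write the conditional bias exactly as a sum over overlapping pairs of relations, replace that sum by its expectation, and compare the two resulting limits. Lemma S1 supplies the covariances, and Lemma S2 justifies the replacement.

A pair $(\alpha,\gamma)$ has *type* $(r,s)\in\{1,2\}^2$ if the two relations share exactly one actor, who occupies position $r$ in $\alpha$ and position $s$ in $\gamma$. For such a pair, $E(x_\alpha x_\gamma)=G_{rs}$. Each of the four types contains $n(n-1)(n-2)$ pairs, and only $2N$ other pairs overlap.

Write $U_n\approx W_n$ if, for every finite $p\ge1$,

$$
\|W_n\|_p=O(1),\qquad\|U_n-W_n\|_p=O(n^{-1/2})\qquad(n\to\infty),
$$

uniformly in any actor indices present. By the inequalities of Hölder and Minkowski, this relation is preserved by averages, and by sums and products of a fixed number of terms.

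We use two classical results.

- For jointly normal, mean-zero variables, $E(X^2YZ)=E(X^2)E(YZ)+2E(XY)E(XZ)$ (Isserlis, 1918).
- For independent, identically distributed, mean-zero $Y_k$ and $p\ge2$, we have $\|m^{-1}\sum_{k\le m}Y_k\|_p\le c_p\,m^{-1/2}\|Y_1\|_p$, where $c_p$ depends only on $p$ (Marcinkiewicz and Zygmund, 1937).

### S1.2 Lemmas in support of Theorem 2

The first lemma uses the sender and receiver effects of Warner et al. (1979). Reduction to such effects is a standard device for dyadic data; see Graham (2019).

**Lemma S1.** *The matrices $F$ and $G$ are positive semidefinite, and $\mathrm{tr}(G)\le1$. There is a mean-zero array $w$, jointly normal with $x$, such that $(\Omega x)_\alpha/n\approx w_\alpha$ and*

$$
E(x_\alpha w_\alpha)=v,\qquad E(x_\alpha w_\gamma)=(GF)_{rs}\quad\text{for $(\alpha,\gamma)$ of type $(r,s)$}.
$$

*The law of $(x,w)$ is invariant under relabelling of the actors, and its subarrays on disjoint sets of actors are independent.*

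*Proof.* The laws of $x$ are consistent as $n$ varies, so we may regard $x$ as part of an infinite normal array. Consider any mean-zero sequence with variance 1 and common covariance $\rho$. The averages of its first $m$ and first $m'>m$ terms have mean squared difference $(1-\rho)(1/m-1/m')$. Therefore

$$
t_i=\lim_{n\to\infty}\frac1{n-1}\sum_{j\le n,\ j\ne i}(x_{ij},x_{ji})^T
$$

exists in $L^2$, with error $O(n^{-1/2})$. By normality, the same rate holds in every $L^p$.

Taking limits of covariances shows that the $t_i$ are uncorrelated, each with covariance matrix $G$. It also shows that $E(x_\alpha t_i^T)$ is row $r$ of $G$ if $i$ occupies position $r$ in $\alpha$, and is zero if $i$ does not occur in $\alpha$. Thus $G$ is positive semidefinite, and

$$
0\le\mathrm{var}\{x_{ij}-(t_i)_1-(t_j)_2\}=1-\mathrm{tr}(G).
$$

The matrix $F$ is the limiting covariance matrix of the corresponding averages of $\xi$, so it too is positive semidefinite.

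Set $w_{ij}=(Ft_i)_1+(Ft_j)_2$. Then

$$
\frac{(\Omega x)_{ij}}n=\frac{\phi_0x_{ij}+\phi_ax_{ji}}n+\frac1n\sum_{k\ne i,j}(\phi_bx_{ik}+\phi_dx_{ki}+\phi_dx_{jk}+\phi_cx_{kj})\approx w_{ij}.
$$

The stated covariances follow from the formula for $E(x_\alpha t_i^T)$. All covariances of $(x,w)$ are invariant under relabelling and vanish between disjoint sets of actors. Joint normality then gives the last assertion. ∎

**Lemma S2.** *(i) The average of a fixed polynomial in $(x_\alpha,w_\alpha,x_\gamma,w_\gamma)$, taken over the pairs of one type or over the pairs with $\alpha=\gamma$, is $\approx$ its expectation.*

*(ii) $z_\alpha\approx x_\alpha$ and $n^2/q\approx1$.*

*Proof.* (i) We use the permutation device of Hoeffding (1963). The average can be written as an average over ordered triples of distinct actors. Each ordering of the actors yields $\lfloor n/3\rfloor$ disjoint consecutive triples, and the terms for these triples are independent and identically distributed. Their mean is within $O(n^{-1/2})$ of its expectation in $L^p$. Averaging over all orderings recovers the original average and preserves this bound.

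(ii) By (i), $\bar x\approx0$. Hence $z_\alpha=x_\alpha-\iota\bar x\approx x_\alpha$ and $q/n^2\approx1$. Since $n^2/q-1=(n^2/q)(1-q/n^2)$, it remains to bound the moments of $n^2/q$.

Diagonalizing $C\Psi C$ gives $q/E(q)=\sum_k\pi_kZ_k^2$, where the $Z_k$ are independent standard normals and the weights $\pi_k\ge0$ sum to 1. The absolute row sums of $\Psi$ are at most $4n$, and $E(q)\sim n^2$, so $\max_k\pi_k=O(1/n)$. Take $n$ large enough that $4p\max_k\pi_k\le1$. The arithmetic–geometric mean inequality and then Jensen's inequality give

$$
E\big[\{q/E(q)\}^{-p}\big]\le\prod_kE\big(|Z_k|^{-2p\pi_k}\big)\le\big\{E(|Z_1|^{-1/2})\big\}^{4p}<\infty.\qquad∎
$$

### S1.3 Proof of Theorem 2

*An exact formula.* All rows of $\Omega$ have the same sum $\omega$, and $\omega/n=\phi_b+\phi_c+2\phi_d+O(1/n)$. In particular, $C\Omega C=\Omega-\iota\omega J/N$. Define

$$
h=\frac{z^T\Omega z}{nq}\,z-\frac2n\,\Omega z.
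$$

Since $e=(I-zz^T/q)C\xi$ and $\iota Jz=0$,

$$
E(ee^T\mid x)-\Omega=\frac n{2q}(zh^T+hz^T)-\frac{\iota\omega}NJ. \tag{S1}
$$

Let $P$ be either projection. It is self-adjoint, with $P(\Omega)=\Omega$ and $P(J)=A$. Applying $P$ to (S1) and taking the inner product with $n^2zz^T/q^2$ gives

$$
n^2\,\mathrm{Bias}(\hat V\mid x)=\Big(\frac{n^2}q\Big)^3\,\frac{z^TP(zz^T)h}{n^3}-\iota\Big(\frac{n^2}q\Big)^2\,\frac\omega{n-1}\,\frac{z^TAz}{n^3}. \tag{S2}
$$

*The limits.* By Lemma S2, $n^2/q\approx1$ and $n^{-3}z^TAz\approx\sum_{r,s}G_{rs}$. The term subtracted in (S2) is therefore $\approx\kappa$.

By the two lemmas, $(\Omega z)_\alpha/n=(\Omega x)_\alpha/n-\iota\bar x\omega/n\approx w_\alpha$, and so $z^T\Omega z/(nq)\approx E(x_\alpha w_\alpha)=v$. Thus $h_\alpha\approx g_\alpha$, where $g=vx-2w$ is jointly normal with $x$. Put $K=vG-2GF$. Lemma S1 gives

$$
E(x_\gamma g_\gamma)=-v,\qquad E(x_\alpha g_\gamma)=K_{rs}\quad\text{for $(\alpha,\gamma)$ of type $(r,s)$},
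$$

and $\sum_{r,s}G_{rs}K_{rs}=\delta$ by the definition of $\delta$.

At a pair of type $(r,s)$, the entry of $P_E(zz^T)$ is $\approx G_{rs}$, and the entry of $P_{DC}(zz^T)$ is $\approx x_\alpha x_\gamma$. The other $2N$ overlapping pairs contribute $O(1/n)$ to $n^{-3}z^TP(zz^T)h$ in every $L^p$. In each summand below, $(\alpha,\gamma)$ denotes a pair of type $(r,s)$. Lemma S2(i) and Isserlis' formula give

$$
\begin{aligned}
n^{-3}z^TP_E(zz^T)h&\approx\sum_{r,s}G_{rs}\,E(x_\alpha g_\gamma)=\delta,\\
n^{-3}z^TP_{DC}(zz^T)h&\approx\sum_{r,s}E(x_\alpha^2x_\gamma g_\gamma)=\sum_{r,s}(2G_{rs}K_{rs}-v)=2\delta-4v.
\end{aligned}
$$

Substituting into (S2) proves the conditional expansions. Taking expectations proves (3).

*The comparison.* By Lemma S1, $\kappa\ge0$ and the eigenvalues $\lambda_1,\lambda_2$ of $G$ lie in $[0,1]$. Let $f_1,f_2\ge0$ be the diagonal entries of $F$ in an orthonormal eigenbasis of $G$. Then

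$$
v=\sum_{k=1}^2\lambda_kf_k,\qquad
\delta=\sum_{k=1}^2\lambda_kf_k\{(1-\lambda_k)^2+\lambda_{3-k}^2-1\}.
$$

Each expression in braces lies in $[-1,1]$, so $|\delta|\le v$. It follows that $-B_{DC}\ge2v+\kappa\ge v+|B_E|$, which is (a).

By (3), inequality (2) is equivalent to $B_{DC}+2|B_E|\le0$. Now

$$
B_{DC}+2|B_E|=\max\{\kappa-4v,\ 4(\delta-v)-3\kappa\},
$$

and the second entry is never positive. This proves (b). ∎

## S2. Proof of Corollary 3

In case (i), $\kappa=0\le4v$, so Theorem 2(b) applies.

In case (ii), expanding the definitions gives

$$
4v-\kappa=(\phi_b+\phi_c-2\phi_d)(\psi_b+\psi_c-2\psi_d)+2(\phi_b-\phi_c)(\psi_b-\psi_c).
$$

The first product is nonnegative because $F$ and $G$ are positive semidefinite. The second is nonnegative by assumption, so Theorem 2(b) applies again.

In case (iii), taking the inner product of (S1) with $A$ gives

$$
E(e^TAe\mid x)=(N-4n+6)\,\omega+(n/q)\,z^TAh.
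$$

The last term is $O(n^2)$ in every $L^p$, so $n^{-3}E(e^TAe\mid x)\approx\phi_b+\phi_c+2\phi_d$. We also have $n^{-3}z^TAz\approx\psi_b+\psi_c+2\psi_d$ and $n^8/(Nq)^2\approx1$. Hence $n^2E(T\mid x)\approx\kappa$. The adjusted estimators therefore satisfy (3) with limits $\delta$ and $2\delta-4v$. Finally, $|\delta|\le v$ implies $2\delta-4v\le-2|\delta|$. ∎
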